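\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Dm}{\mathsf{D}_{\min}}
\newcommand{\LB}{\mathsf{L}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\av}{\mathbf{a}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{Indirect Source Retrieval at Every Sampling Rate:\\ The Optimal Distortion within a Factor of 15/8}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A periodic Gaussian signal with a flat spectrum on $N$ consecutive harmonics is to be estimated from noisy samples of $k$ copies, which carry independent Gaussian perturbations of the same strength. The number of samples and the sampling noise of each copy are prescribed, and the sampling times are free. Mohammadi, Fallah and Marvasti bounded the least mean square distortion from below, and identified optimal sampling times when at most $N$ samples are taken in total or when every copy is sampled above the Nyquist rate. Between these regions, their bound can be too small by an arbitrarily large factor.

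We determine the optimal distortion up to a universal constant at all rates. We give an explicit water-filling lower bound that dominates the earlier one, and a nonuniform sampling scheme whose distortion is less than $15/8$ times this bound. The guarantee holds for any number of copies, any noise variances and any position of the band. For equal sampling noises the factor is $3/2$. If the band is also suitably aligned it is $9/8$, and this constant cannot be lowered.

We also find the exact distortion whenever each copy is sampled at least $10N-6$ times, however high the Nyquist rate is. This corrects the earlier high-rate formula, which needs an additional symmetry assumption. Finally, when $k$ is part of the input, deciding whether the new bound is attained is strongly NP-hard.
\end{abstract}

\section{Introduction}
A sensing system often sees the signal of interest only through several imperfect copies, and can afford only a limited number of samples from each. The samples of one copy should then be placed so as to complement those of the others. Mohammadi, Fallah and Marvasti \cite{MFM} formulated this problem for Gaussian bandpass signals and studied it at very low and very high rates. This paper treats the whole range of rates, including the case in which some copies are sampled sparsely and others densely.

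\subsection*{A. System model}
We use the model of \cite{MFM}. Fix integers $1\le N_1\le N_2$, and put $N=N_2-N_1+1$ and $\omega=2\pi/T$. The remote signal is
\[
S(t)=\sum_{\ell=N_1}^{N_2}\big[A_\ell\cos(\ell\omega t)+B_\ell\sin(\ell\omega t)\big],\qquad t\in[0,T],
\]
with independent $\mathcal N(0,1)$ coefficients. Each corrupted signal $S_i(t)$, $1\le i\le k$, is obtained by adding independent $\mathcal N(0,\eta)$ perturbations to these coefficients, where $\eta>0$. We observe $S_i$ at $m_i\ge1$ times $t_{ij}\in[0,T]$, and every observation carries independent $\mathcal N(0,\sigma_i^2)$ noise, where $\sigma_i>0$. If $\hat S(t)$ is the conditional mean of $S(t)$ given all observations, then
\[
\D=\frac1T\int_0^T\E|\hat S(t)-S(t)|^2\,dt,\qquad \Dm=\min_{\{t_{ij}\}}\D .
\]
Sampling times may coincide. By continuity, forbidding this does not change the infimum.

\subsection*{B. Related works}
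\emph{Sampling and distortion:} The strongest result we know for this model is \cite[Theorem 1]{MFM}. It states that $\Dm\ge\max(\LB_1,\LB_2)$, where
\begin{equation}\label{old}
\LB_1=N-N\sum_{i=1}^k\frac{m_i}{2(1+\eta)N+2\sigma_i^2},\qquad
\LB_2=\frac{N}{1+\frac k\eta-\frac{k^2}{\eta^2\sum_i\phi_i}},\qquad
\phi_i=\frac{m_i}{2\sigma_i^2}+\frac1\eta .
\end{equation}
Equality is asserted there when $\sum_i m_i\le N$ and when all $m_i>2N_2$; see Remark \ref{rem:fix} on the second case. For one directly observed signal, Mohammadi and Marvasti \cite{MM} treat these two regions, the case of at most $2N$ samples when $N\mid 2N_1-1$, and some further rates at which uniform sampling is optimal. They also give upper and lower bounds at intermediate rates. The trade-off between uniform sampling and compression, which we do not consider, is studied in \cite{Kipnis}.

\emph{Frames and bandpass sampling:} Water-filling over vectors of prescribed lengths is familiar from CDMA signature design \cite{VA} and frame theory \cite{CFKLT}, and \cite[Proposition 4.1.2]{MRS} gives a version for weighted subspaces. Our lower bound adapts this idea. Those works allow arbitrary vectors, whereas ours must lie on a single trigonometric curve. Sampling a bandpass signal on two shifted uniform grids is due to Kohlenberg \cite{Kohlenberg}; see \cite{LV} for extensions and \cite{BF} for the conditioning of such patterns.

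\emph{Rounding:} Turning a fractional assignment into an integral one by sorting items by size goes back to Shmoys and Tardos \cite{ST}. We use this idea in the form given by Budish, Che, Kojima and Milgrom \cite{BCKM}.

\subsection*{C. Our contributions}
\textbf{All sampling rates:} Theorem \ref{thm:main} gives an explicit quantity $\LB\ge\max(\LB_1,\LB_2)$ such that $\LB\le\Dm<\frac{15}{8}\LB$ for all parameters of the model. The remaining uncertainty is below $2.74$ dB, while the ratio of $\Dm$ to $\max(\LB_1,\LB_2)$ is unbounded.

\textbf{Exact regions:} Theorem \ref{thm:exact} finds $\Dm$ once every $m_i$ is at least $10N-6$, or even and at least $4N-2$. These thresholds depend on the bandwidth alone. For narrowband signals, $\LB$ is asymptotically exact both when $\sum_i m_i\le2N$ and when every $m_i\ge2N$.

\textbf{Limits:} Theorem \ref{thm:limits} shows that our constant is sharp for equal sampling noises and $N\mid2N_1-1$. It also shows that exact evaluation of $\Dm$ is NP-hard in general. We do not claim that $15/8$ is the best general constant.

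\subsection*{D. Proof techniques}
Each corrupted signal contributes an information matrix of bounded rank and trace, and these two constraints give the lower bound. For the upper bound, we place all samples on a nearly orthogonal grid of $2N$ points, which costs a factor of at most $4/3$. We then divide the samples fractionally among the grid points so as to imitate the water levels, at a cost below $5/4$. Finally we round, at a cost of $9/8$. The last two steps must account for saturation: samples of the same signal at the same time share one perturbation, so their information does not add linearly. The rounding inequality of Appendix \ref{app:round} absorbs this effect without exceeding the Kantorovich constant $9/8$.

\subsection*{E. Notation and organization}
We write $x_+=\max(x,0)$ and $\psi(x)=\exp(2\pi\sqrt{-1}\,x)$. Symmetric matrices are compared in the positive semidefinite order, and functions act on them through their eigenvalues. Section \ref{sec:main} states the results, Section \ref{sec:form} puts the problem in matrix form, and Section \ref{sec:proofs} contains the proofs. Standard tools are collected in Appendix \ref{app:lem}, and the rounding inequality is proved in Appendix \ref{app:round}.

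\section{Main Results}\label{sec:main}
Number the signals so that $\sigma_1\le\dots\le\sigma_k$. Put $d=2N$, $M_0=0$, $M_i=m_1+\dots+m_i$ and $m=M_k$, and define
\[
s_i=\frac{\sigma_i^2}{N},\qquad w_i=\frac1{\eta+s_i},\qquad
\tau_i=\frac{m_i}{\eta\max(1,m_i/d)+s_i},\qquad \tau=\sum_{i=1}^k\tau_i .
\]
Here $w_i$ is the information carried by one sample of $S_i$, and $\tau_i$ will bound the information carried by all $m_i$ of them. For $1\le j\le d$, let $v_j=w_i$ if $M_{i-1}<j\le M_i$, and $v_j=0$ if $j>m$. Thus $v_1\ge\dots\ge v_d$ lists the $d$ best samples. Since $\tau_i\ge\min(m_i,d)w_i$, we have $\tau\ge\sum_jv_j$. Hence there is a unique water level $\lambda\ge v_d$ with $\sum_j\max(v_j,\lambda)=\tau$. Set
\begin{equation}\label{defL}
\lambda_j=\max(v_j,\lambda),\qquad \LB=\frac12\sum_{j=1}^{d}\frac1{1+\lambda_j}.
\end{equation}
With $N_c=N_1+N_2$ and $r=\lfloor N_c/N\rfloor\ge1$, define also
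\[
\kappa=\begin{cases}1,&N\mid 2N_1-1,\\ \sec^2\dfrac{\pi}{4r+2},&\text{otherwise,}\end{cases}
\qquad\qquad
\rho=\begin{cases}1,&\sigma_1=\sigma_k,\\ 1+\dfrac{\eta w_1}{4},&\text{otherwise.}\end{cases}
\]
Note that $\kappa\le4/3$ and $\rho<5/4$, and that $N\mid2N_1-1$ is equivalent to $N\mid N_c$.

\begin{theorem}[\textbf{Reconstruction at arbitrary rates}]\label{thm:main}
For all values of $k,N_1,N_2,\eta,\sigma_i$ and $m_i$,
\begin{align}
\Dm&\ge\LB\ge\max(\LB_1,\LB_2),\label{lower}\\
\Dm&\le\tfrac98\,\kappa\,\rho\,\LB<\tfrac{15}{8}\,\LB .\label{upper}
\end{align}
In particular, $\Dm\le\frac32\LB$ if the sampling noise variances are equal, and $\Dm\le\frac98\LB$ if moreover $N\mid2N_1-1$.
\end{theorem}
\begin{proof}
See Section \ref{sec:lower} for \eqref{lower} and Section \ref{sec:upper} for \eqref{upper}.
\end{proof}

\begin{remark}\label{rem:gap}
The bounds \eqref{old} admit no such guarantee. Take $k=2$, $m_1=N$, $m_2=2N$, $\eta=s_1=\epsilon^2$ and $s_2=\epsilon$, and let $\epsilon\to0$. Then $\LB_1\to-N/2$, and $\LB_2\le3N\epsilon^2$ by \eqref{chain} below, whereas $\LB\sim N\epsilon/4$.
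\end{remark}

To describe the exact regions, let
\begin{equation}\label{Linf}
\LB_3=\frac{N}{1+\sum_{i=1}^k\big(\eta+2\sigma_i^2/m_i\big)^{-1}} .
\end{equation}

\begin{theorem}[\textbf{Exact and asymptotically exact regions}]\label{thm:exact}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $m\le2N$, then $\LB=\LB_1$ and $\Dm\le\kappa\LB$. In particular, $\Dm=\LB$ if also $N\mid2N_1-1$.
\item Suppose that each $m_i$ satisfies at least one of the conditions
\[
m_i\ge10N-6,\qquad\quad m_i\text{ is even and }m_i\ge4N-2,\qquad\quad m_i>2N_2 .
\]
Then $\Dm=\LB=\LB_3$.
\item Suppose that all $m_i\ge2N$ and that $\gamma=e^{\pi N/(2N_c)}-1$ is less than $1$. Then $\LB=\LB_3$ and $\Dm\le\big(\frac{1+\gamma^2}{1-\gamma^2}\big)^2\LB$.
\end{enumerate}
The factors in (a) and (c) are $1+O\big((N/N_c)^2\big)$ as $N/N_c\to0$.
\end{theorem}
\begin{proof}
Part (a) is proved in Section \ref{sec:upper}, and parts (b) and (c) in Section \ref{sec:exact}.
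\end{proof}

\begin{remark}\label{rem:fix}
The arXiv version of \cite[Theorem 1]{MFM} asserts that its bound is attained whenever all $m_i>2N_2$. This is true only when $m_i/\sigma_i^2$ is the same for all $i$. Otherwise $\Dm=\LB_3>\max(\LB_1,\LB_2)$, as Section \ref{sec:lower} shows; the arithmetic--harmonic mean inequality used in \cite{MFM} is strict in that case. The conclusion that uniform sampling is optimal for $m_i>2N_2$ remains correct.
\end{remark}

\begin{theorem}[\textbf{Limits of the characterization}]\label{thm:limits}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Over the instances with equal sampling noise variances and $N\mid2N_1-1$, the supremum of $\Dm/\LB$ is $9/8$.
\item Given $k,N_1,N_2$, the $m_i$, and rational $\eta$ and $\sigma_i^2$, it is strongly NP-hard to decide whether $\Dm=\LB$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:limits}.
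\end{proof}

\emph{Discussion 1:} The proof of \eqref{lower} uses only that each sample is an inner product with a vector of norm at most one. The bound therefore survives if every corrupted signal is passed through its own passive filter before sampling. By \eqref{upper}, such filters improve the optimal distortion by a factor of less than $15/8$.

\emph{Discussion 2:} If some $m_i<2N$, then $\LB>\LB_3$, because the second inequality in \eqref{chain} is strict. So the threshold $10N-6$ for the formula \eqref{Linf} is optimal up to a factor of five. The sampling sets in Theorem \ref{thm:exact}(b) make each frame operator a multiple of the identity. This is the only property of uniform sampling used in the high-rate part of \cite[Theorem 2]{MFM}, which concerns reconstructing the corrupted signals themselves, so that result extends to the same values of $m_i$. We do not prove an analogue of \eqref{upper} for that second problem.

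\section{Problem Formulation}\label{sec:form}
\subsection{Reconstruction of the remote signal}
Rescale time so that $T=1$, and divide all observations by $\sqrt N$. The \emph{sample vector} at time $t$ is the unit vector
\[
\av(t)=N^{-1/2}\big(\cos2\pi\ell t,\ \sin2\pi\ell t\big)_{N_1\le\ell\le N_2}\in\mathbb R^d .
\]
Let $\mathbf X\sim\mathcal N(0,I)$ hold the coefficients of $S$, and let $\boldsymbol\Delta_i\sim\mathcal N(0,\eta I)$ hold the perturbations of $S_i$. If $Q_i$ has rows $\av(t_{ij})^\T$, then the observations of $S_i$ are $Q_i(\mathbf X+\boldsymbol\Delta_i)+\mathbf Z_i$, with $\mathbf Z_i\sim\mathcal N(0,s_iI)$. Define the frame operator $P_i=Q_i^\T Q_i$ and the information matrix
\[
J_i=Q_i^\T(\eta Q_iQ_i^\T+s_iI)^{-1}Q_i=g_i(P_i),\qquad\text{where}\quad g_i(x)=\frac{x}{\eta x+s_i}.
\]
The identity $J_i=g_i(P_i)$ follows from the singular value decomposition of $Q_i$. By Parseval's identity and the formula for the Gaussian posterior covariance,
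\begin{equation}\label{mmse}
2\D=\E\|\mathbf X-\hat{\mathbf X}\|^2=\tr(I+J)^{-1},\qquad J=\sum_iJ_i .
\end{equation}
We shall also use the function
\[
\tilde g_i(y)=\frac{y}{\eta\max(1,y)+s_i}.
\]
It equals $w_iy$ on $[0,1]$ and $g_i(y)$ on $[1,\infty)$, and $\tilde g_i(m_i/d)=\tau_i/d$.

\subsection{Some helpful facts}
\begin{enumerate}[label=(\roman*)]
\item\label{f:ker} For $u=t-t'\notin\mathbb Z$,
\[
\av(t)^\T\av(t')=\frac1N\sum_{\ell=N_1}^{N_2}\cos2\pi\ell u=\cos(\pi N_cu)\frac{\sin\pi Nu}{N\sin\pi u}.
\]
In particular, the sample vectors of any shift of $\{0,\frac1N,\dots,\frac{N-1}N\}$ are orthonormal.

\item\label{f:tr} The matrix $P_i$ has trace $m_i$ and rank at most $d_i=\min(m_i,d)$. As $g_i$ is strictly concave and $g_i(0)=0$, we get $\tr J_i\le d_i\,g_i(m_i/d_i)=\tau_i$. For $m_i\le d$, equality holds only if the sample vectors of $S_i$ are orthonormal.

\item\label{f:water} Let $h$ be the number of indices $i$ with $w_i>\lambda$. Then $M_h<d$, since $\lambda\ge v_d$. For $i\le h$ we have $\tau_i=m_iw_i$, and $\lambda_j=w_i$ when $M_{i-1}<j\le M_i$. For $j>M_h$ we have $\lambda_j=\lambda$. Consequently $(d-M_h)\lambda=\sum_{i>h}\tau_i$.

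\item\label{f:tight} For times $t_1,\dots,t_p$, the matrix $\sum_j\av(t_j)\av(t_j)^\T$ is unitarily equivalent to $F^*F/d$. Here $F=(\psi(\ell t_j))_{j,\ell}$, and $\ell$ runs over the $d$ integers with $N_1\le|\ell|\le N_2$. It therefore equals $(p/d)I$ if
\begin{equation}\label{power}
\sum_j\psi(\nu t_j)=0\qquad\text{for all integers }\nu\in[1,N-1]\cup[2N_1,2N_2].
\end{equation}
This criterion appears in \cite[Lemma 2]{MM}.
\end{enumerate}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Equation \eqref{lower}}\label{sec:lower}
Fix any sampling times. Choose an orthonormal basis $\mathbf e_1,\dots,\mathbf e_d$ such that, for each $i\le h$, the sample vectors of $S_i$ lie in the span of $\mathbf e_1,\dots,\mathbf e_{M_i}$. Put $\alpha_j=(1+\lambda_j)^{-2}$, which is nondecreasing in $j$. We use $\mathbf e^\T A^{-1}\mathbf e\ge1/(\mathbf e^\T A\mathbf e)$ for unit vectors, and then the tangent to $1/(1+x)$ at $\lambda_j$:
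\begin{equation}\label{tangent}
2\D\ge\sum_j\frac1{1+\mathbf e_j^\T J\mathbf e_j}\ge2\LB+\sum_j\alpha_j\lambda_j-\sum_i\sum_j\alpha_j\,\mathbf e_j^\T J_i\mathbf e_j .
\end{equation}
The range of $J_i$ is the span of the sample vectors of $S_i$. Hence Fact \ref{f:tr} gives
\begin{equation}\label{dual}
\sum_j\alpha_j\,\mathbf e_j^\T J_i\mathbf e_j\le
\begin{cases}\alpha_{M_i}\tau_i,&i\le h,\\ \alpha_d\,\tau_i,&i>h.\end{cases}
\end{equation}
By Fact \ref{f:water}, the right sides add up to $\sum_j\alpha_j\lambda_j$. Thus $\D\ge\LB$.

If $\D=\LB$, every inequality in \eqref{dual} is an equality. Since $\alpha_j<\alpha_d$ for $j\le M_h$, this implies:
\begin{itemize}
\item[(E)] $\tr J_i=\tau_i$ for all $i$, and the sample vectors of the signals $i>h$ are orthogonal to those of the signals $i\le h$.
\end{itemize}

We now compare $\LB$ with \eqref{old}. Since $\tau_i\le m_iw_i$, and $w_i\le\lambda$ for $i>h$,
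\[
d-2\LB=\sum_{i\le h}\frac{m_iw_i}{1+w_i}+\sum_{i>h}\frac{\tau_i}{1+\lambda}\le\sum_i\frac{m_iw_i}{1+w_i}=d-2\LB_1 .
\]
Equality forces $\tau_i=m_i\lambda$ for all $i>h$, and then $m\le d$ by Fact \ref{f:water}. So $\LB\ge\LB_1$, strictly if $m>d$. Next,
\begin{equation}\label{chain}
\LB\ge\frac{N}{1+\tau/d}\ge\LB_3=\frac{N}{1+\frac k\eta-\frac1{\eta^2}\sum_i\phi_i^{-1}}\ge\LB_2 .
\end{equation}
The first step is Jensen's inequality. The second is $\tau_i/d\le(\eta+2\sigma_i^2/m_i)^{-1}$, which is an equality exactly when $m_i\ge d$. The last is $\sum_i\phi_i^{-1}\ge k^2/\sum_i\phi_i$, which is strict unless all $\phi_i$ are equal. This proves \eqref{lower}. Together with Theorem \ref{thm:exact}(b), it also proves Remark \ref{rem:fix}. \qed

\subsection{Proof of Equation \eqref{upper}}\label{sec:upper}
\noindent\textbf{Part (i): reduction to an allocation problem.}
We construct $d$ grid points with the following property. If $n_{ij}$ samples of $S_i$ are taken at the $j$th grid point, then
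\begin{equation}\label{grid}
2\D\le\kappa\sum_{j=1}^d\frac1{1+U_j},\qquad U_j=\sum_ig_i(n_{ij}).
\end{equation}
The grid consists of the times $j/N$ and $j/N+\xi$ for $0\le j<N$, where
\[
\xi=\frac1{2rN}\ \text{ if }N\mid N_c,\qquad\qquad \xi=\frac1{(2r+1)N}\ \text{ otherwise}.
\]
Let $Q$ be the $d\times d$ matrix whose rows are their sample vectors. By Fact \ref{f:ker},
\[
G=QQ^\T=\begin{pmatrix}I&R\\R^\T&I\end{pmatrix},\qquad
R_{jj'}=\frac1N\sum_{\ell=N_1}^{N_2}\cos2\pi\ell\Big(\frac{j-j'}N-\xi\Big).
\]
For each $\ell\in[N_1,N_2]$ there is a unique $\ell'\in[N_1,N_2]$ with $N\mid\ell+\ell'$. The circulant matrix $R$ has the orthogonal eigenvectors $(\psi(\ell j/N))_j$, with eigenvalues $\frac12(\psi(-\ell\xi)+\psi(\ell'\xi))$. Their moduli are $|\cos\pi(\ell+\ell')\xi|$.

Because $|\ell+\ell'-N_c|<N$, the sum $\ell+\ell'$ is $rN$ or $(r+1)N$, and it is $rN$ when $N\mid N_c$. So all the moduli are $0$ if $N\mid N_c$, and all are $\sin\frac\pi{4r+2}$ otherwise. In both cases $RR^\T=R^\T R=(1-\kappa^{-1})I$, and therefore
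\begin{equation}\label{Ginv}
G^{-1}=\kappa(2I-G).
\end{equation}

Write $\mathbf x=Q\mathbf X$. When $n_{ij}>0$, let $\bar Y_{ij}$ be the average of the observations of $S_i$ at the $j$th grid point. Then $\bar Y_{ij}-x_j$ has variance $\eta+s_i/n_{ij}=1/g_i(n_{ij})$. Estimate $x_j$ by
\[
\hat x_j=\frac{\sum_ig_i(n_{ij})\bar Y_{ij}}{1+U_j}.
\]
The errors $\varepsilon_j=x_j-\hat x_j$ satisfy
\[
\E\varepsilon_j^2=\frac1{1+U_j},\qquad
\E\varepsilon_j\varepsilon_l=G_{jl}\,\frac{1+\eta\sum_ig_i(n_{ij})g_i(n_{il})}{(1+U_j)(1+U_l)}\quad(j\ne l).
\]
In particular, $G_{jl}\,\E\varepsilon_j\varepsilon_l\ge0$. The optimal estimator of $\mathbf X$ is at least as good as $Q^{-1}\hat{\mathbf x}$, so \eqref{Ginv} gives
\[
2\D\le\E\,\boldsymbol\varepsilon^\T G^{-1}\boldsymbol\varepsilon
=\kappa\sum_j\E\varepsilon_j^2-\kappa\sum_{j\ne l}G_{jl}\,\E\varepsilon_j\varepsilon_l .
\]
Dropping the last sum proves \eqref{grid}.

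Suppose that $m\le d$. Then $\tau=\sum_jv_j$, so $\lambda_j=v_j$ and $\LB=\LB_1$. Placing the samples at distinct grid points, in order of increasing noise, gives $U_j=v_j$. This proves Theorem \ref{thm:exact}(a), and also \eqref{upper} for $m\le d$. From now on let $m>d$.

\medskip\noindent\textbf{Part (ii): a fractional allocation.}
Call nonnegative numbers $y_{ij}$ \emph{admissible} if
\begin{itemize}
\item $\sum_jy_{ij}=m_i$ for every $i$, and
\item for every $j$, among the signals with $y_{ij}>0$, those of smallest $\sigma_i$ have $y_{ij}$ adding up to at least $1$.
\end{itemize}
We construct an admissible allocation with
\begin{equation}\label{frac}
\sum_j\frac1{1+\sum_i\tilde g_i(y_{ij})}\le2\rho\LB .
\end{equation}
If all $\sigma_i$ are equal, then all $v_j$ are equal and $\lambda_j=\tau/d$. The choice $y_{ij}=m_i/d$ is admissible and gives equality in \eqref{frac}.

In general, let $o(j)$ be the index $i$ with $M_{i-1}<j\le M_i$, and put $b=o(d)$ and $f_j=\lambda_j-v_j=(\lambda-v_j)_+$. Consider the surpluses
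\[
\tau_i-w_i\,\#\{j\le d:o(j)=i\}.
\]
They are nonnegative, vanish for $i<b$, and add up to $\sum_jf_j$. They are not all zero: the surplus of $b$ is positive if $M_b>d$, and that of $b+1$ is positive if $M_b=d$. Let $p_i$ be the surplus of $i$ divided by $\sum_jf_j$, and define
\[
u_{ij}=w_i\mathbf 1\{o(j)=i\}+p_if_j,\qquad y_{ij}=\frac{m_i}{\tau_i}\,u_{ij}.
\]
Then $\sum_iu_{ij}=\lambda_j$ and $\sum_ju_{ij}=\tau_i$. At the point $j$, no signal $i<o(j)$ is present, and $y_{o(j)j}\ge m_{o(j)}w_{o(j)}/\tau_{o(j)}\ge1$. So the allocation is admissible.

For $i<b$ we have $y_{ij}\in\{0,1\}$ and $\tilde g_i(y_{ij})=u_{ij}$. For $i\ge b$, put $c_i=\max(1,m_i/d)$, so that $u_{ij}=y_{ij}/(\eta c_i+s_i)$. Whenever $u_{ij}>0$,
\[
\frac{u_{ij}}{\tilde g_i(y_{ij})}=\frac{\eta\max(1,y_{ij})+s_i}{\eta c_i+s_i}
\le1+\frac{\eta\,(y_{ij}-c_i)_+}{\eta c_i+s_i}\le1+\eta\Big(u_{ij}-\frac{\tau_i}d\Big)_+ .
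\]
With $z_j=\eta\sum_{i\ge b}(u_{ij}-\tau_i/d)_+$, it follows that $\sum_i\tilde g_i(y_{ij})\ge\lambda_j/(1+z_j)$. Hence
\begin{equation}\label{loss}
\sum_j\frac1{1+\sum_i\tilde g_i(y_{ij})}\le\sum_j\frac{1+z_j}{1+\lambda_j}\le2\LB+\frac{\sum_jz_j}{1+\lambda}.
\end{equation}
For $i\ge b$, the sequence $u_{ij}$ is nondecreasing in $j$ and has mean $\tau_i/d$. Lemma \ref{lem:kant} therefore gives
\[
\sum_jz_j\le\frac{\eta d}4\sum_{i\ge b}(u_{id}-u_{i1})\le\frac{\eta d}4(\lambda-f_1)=\frac{\eta d}4\min(\lambda,w_1).
\]
Finally, since $\lambda_j\le\max(\lambda,w_1)$ for all $j$,
\[
\frac{d\min(\lambda,w_1)}{1+\lambda}\le\frac{d\,w_1}{1+\max(\lambda,w_1)}\le2w_1\LB .
\]
Substituting into \eqref{loss} proves \eqref{frac}.

\medskip\noindent\textbf{Part (iii): rounding.}
By Theorem \ref{thm:round} in Appendix \ref{app:round}, there are integers $n_{ij}\ge0$ with $\sum_jn_{ij}=m_i$ for which $\sum_j(1+U_j)^{-1}$ is at most $9/8$ times the left side of \eqref{frac}. With \eqref{grid}, this gives $\Dm\le\frac98\kappa\rho\LB$. The numerical bound follows from $\frac98\cdot\frac43\cdot\frac54=\frac{15}8$. \qed

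\subsection{Proof of Theorem \ref{thm:exact}(b) and (c)}\label{sec:exact}
In both parts every $m_i\ge d$. Thus $\tau/d\ge w_1$, all $\lambda_j$ equal $\tau/d$, and $\LB=\LB_3$.

\medskip\noindent\textbf{Part (b).}
It suffices to find, for each $i$, a list of $m_i$ times satisfying \eqref{power}. Indeed, then $J_i=g_i(m_i/d)I=(\tau_i/d)I$, and \eqref{mmse} gives $\D=\LB_3$. If $m_i>2N_2$, uniform sampling has this property.

For integers $p\ge2N-1$ and $q\ge2$, consider the $pq$ times
\[
j/p+l\xi,\qquad0\le j<p,\quad0\le l<q .
\]
The sum in \eqref{power} is zero unless $p\mid\nu$, in which case it is $p\sum_l\psi(\nu l\xi)$. The interval $[1,N-1]$ contains no multiple of $p$. The interval $[2N_1,2N_2]$ consists of $2N-1$ integers, so it contains at most one. If it contains the multiple $\nu_0$, take $\xi=1/(q\nu_0)$; otherwise any $\xi$ will do. Then \eqref{power} holds.

Taking $q=2$ covers all even $m_i\ge4N-2$. Condition \eqref{power} is preserved when two lists are joined. Adding one list of $3(2N-1)$ times therefore covers all odd $m_i\ge10N-5$. \qed

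\medskip\noindent\textbf{Part (c).}
Fix $i$ and write $p=m_i\ge d$. For $0\le j<p$ choose $t_j=j/p+\epsilon_j$, with $|\epsilon_j|\le1/(2N_c)$ and $N_ct_j\equiv Nj/p\pmod1$. The frequencies in Fact \ref{f:tight} have the form $\nu\pm N_c/2$, where $\nu$ runs from $-(N-1)/2$ to $(N-1)/2$ in unit steps. After row $j$ of $F$ is multiplied by $\psi(N_ct_j/2)$, its entries become
\[
\psi\big((\nu+\varsigma N)j/p\big)\,\psi(\nu\epsilon_j),\qquad\varsigma\in\{0,1\}.
\]
The first factors form a matrix $F_0$ with $F_0^*F_0=pI$, because the numbers $\nu+\varsigma N$ are $d\le p$ equally spaced values of step one.

Expand the second factor in its power series, as in the classical perturbation argument of \cite{DS}. The $n$th term is $F_0$ multiplied on both sides by diagonal matrices, and its operator norm is at most $\sqrt p\,(\pi N/(2N_c))^n/n!$. The total perturbation thus has norm at most $\gamma\sqrt p$. It follows that the eigenvalues of $P_i$, whose mean is $p/d$, lie between $(1-\gamma)^2p/d$ and $(1+\gamma)^2p/d$.

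Put $K=\big(\frac{1+\gamma^2}{1-\gamma^2}\big)^2$. By Lemma \ref{lem:kant},
\[
\frac1d\tr J_i^{-1}=\eta+\frac{s_i}d\tr P_i^{-1}\le\eta+\frac{Ks_id}{m_i}\le\frac K{\tau_i/d}.
\]
Lemma \ref{lem:comb}, applied to $I,J_1,\dots,J_k$, now gives $2\D\le Kd/(1+\tau/d)=2K\LB$. \qed

\subsection{Proof of Theorem \ref{thm:limits}}\label{sec:limits}
\noindent\textbf{Part (a).}
The obstruction is that two large subspaces must intersect, as in \cite[Example 3.1.2]{MRS}. Take $k=2$, $s_1=s_2=\eta^2$ and $m_1=m_2=xd$, with $\frac12<x<1$. For any sampling times, let $\Pi_i$ be the projection onto a subspace of dimension $xd$ containing the sample vectors of $S_i$. Then $J\le(\Pi_1+\Pi_2)/\eta$.

The matrix $\Pi_1+\Pi_2$ acts as $2I$ on a subspace of dimension $(2x-1)d$. On the orthogonal complement of that subspace, its eigenvalues have mean $1$. By Jensen's inequality,
\[
2\Dm\ge d\Big(\frac{2x-1}{1+2/\eta}+\frac{2-2x}{1+1/\eta}\Big),\qquad\text{while}\qquad
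2\LB=\frac d{1+2x/(\eta+\eta^2)} .
\]
Thus $\liminf_{\eta\to0}\Dm/\LB\ge x(3-2x)$. Now let $N$ be odd, $N_1=(N+1)/2$ and $m_i=(3N+1)/2$. As $N\to\infty$ we have $x\to3/4$ and $x(3-2x)\to9/8$. The matching upper bound is in Theorem \ref{thm:main}. \qed

\medskip\noindent\textbf{Part (b).}
We reduce from \textsc{3-Partition}, which is strongly NP-complete \cite{GJ}. An instance consists of integers $a_1,\dots,a_{3n}$ in $(B/4,B/2)$ with sum $nB$. The question is whether they can be split into $n$ groups of sum $B$. Set
\[
N_1=n+1,\qquad N_2=3n+1,\qquad\eta=\frac1{B+2},
\]
so that $N=2n+1$ and $N_c=2N$. The first signal has $m_1=d-n$ samples and $w_1=B+1$. There are $3n$ further signals, each with one sample, whose weights $w_i$ are the given integers. These weights are realized by the positive rational variances $\sigma_i^2=N(1/w_i-\eta)$, whose numerators and denominators are polynomially bounded in $n$ and $B$. Here $\lambda=B$, $h=1$, and
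\[
2\LB=\frac{d-n}{B+2}+\frac n{B+1}.
\]

If a partition exists, sample $S_1$ at $d-n$ points of the grid of Section \ref{sec:upper}, and assign one group to each remaining point. Since $\kappa=1$, inequality \eqref{grid} gives $\Dm=\LB$.

Conversely, suppose that $\Dm=\LB$. The minimum is attained, by compactness. By (E) and Fact \ref{f:tr}, the sample vectors of $S_1$ are orthonormal, and every other sample vector is orthogonal to all of them.

Call $Nt\bmod1$ the \emph{class} of the time $t$. Each class contains $N$ times modulo $1$. By Fact \ref{f:ker}, times in different classes have orthogonal sample vectors exactly when their classes differ by $\pm\frac14$ modulo $1$. No three classes can differ pairwise by $\pm\frac14$. Since $m_1=3n+2>N$, the samples of $S_1$ occupy exactly two classes, and every other sample must lie in one of these two classes.

The $d$ times in the two classes give an orthonormal basis. The other signals can use only the $n$ times left free by $S_1$. Let $U_1,\dots,U_n$ be the total weights placed at those times. Then $\sum_jU_j=nB$, and \eqref{mmse} gives $\sum_j(1+U_j)^{-1}=n/(1+B)$. By strict convexity every $U_j$ equals $B$, which is the required partition. \qed

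\appendix
\section{Lemmas}\label{app:lem}
\begin{lemma}\label{lem:kant}
Let $Z$ be a random variable with values in $[a,b]$. Then $\E(Z-\E Z)_+\le(b-a)/4$. If $a>0$, then also $\E Z\cdot\E Z^{-1}\le(a+b)^2/(4ab)$ (Kantorovich's inequality).
\end{lemma}
\begin{proof}
For a fixed mean, convexity shows that both expressions are largest when $Z$ takes only the values $a$ and $b$. If $\Pr(Z=b)=\theta$, they are then $\theta(1-\theta)(b-a)$ and $1+\theta(1-\theta)(b-a)^2/(ab)$.
\end{proof}

\begin{lemma}\label{lem:comb}
Let $W_1,\dots,W_q$ be positive definite $n\times n$ random matrices, not necessarily independent. If $\E\tr W_l^{-1}\le nK/\mu_l$ with $\mu_l>0$ for all $l$, then $\E\tr(\sum_lW_l)^{-1}\le nK/\sum_l\mu_l$.
\end{lemma}
\begin{proof}
Let $p_l=\mu_l/\sum_{l'}\mu_{l'}$. Operator convexity of the inverse gives
\[
\Big(\sum_lW_l\Big)^{-1}=\Big(\sum_lp_l\,\frac{W_l}{p_l}\Big)^{-1}\le\sum_lp_l^2\,W_l^{-1}.
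\]
Take traces and expectations.
\end{proof}

A family of sets is \emph{laminar} if any two of its members are nested or disjoint. The next result rests on the total unimodularity of the incidence matrix of two laminar families, which is due to Edmonds.

\begin{lemma}[{\cite[Theorem 1]{BCKM}}]\label{lem:lam}
Let $\mathcal F_1$ and $\mathcal F_2$ be laminar families of subsets of a finite set $\Omega$, and let $\theta\in[0,1]^\Omega$. There is a random vector $\chi\in\{0,1\}^\Omega$ with $\E\chi=\theta$ such that, with probability one,
\[
\Big\lfloor\sum_{e\in\mathcal S}\theta_e\Big\rfloor\le\sum_{e\in\mathcal S}\chi_e\le\Big\lceil\sum_{e\in\mathcal S}\theta_e\Big\rceil
\qquad\text{for all }\mathcal S\in\mathcal F_1\cup\mathcal F_2 .
\]
\end{lemma}

\section{A rounding inequality for saturating gains}\label{app:round}
\begin{theorem}\label{thm:round}
Let $(y_{ij})$ be admissible in the sense of Section \ref{sec:upper}. There are random integers $n_{ij}\ge0$, with $\sum_jn_{ij}=m_i$ for every $i$, such that for every $j$
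\begin{equation}\label{round}
\E\,\frac1{1+\sum_ig_i(n_{ij})}\le\frac98\cdot\frac1{1+\sum_i\tilde g_i(y_{ij})}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Construction.} Write $y_{ij}=a_{ij}+\theta_{ij}$ with $a_{ij}=\lfloor y_{ij}\rfloor$, and put $\delta_{ij}=g_i(a_{ij}+1)-g_i(a_{ij})$. Say that $i$ is \emph{present} at $j$ if $y_{ij}>0$. If some least noisy signal present at $j$ has $y_{ij}\ge1$, choose one such signal and call it the \emph{anchor} of $j$. Let $\mathcal C_j$ consist of the anchor, if there is one, and all signals with $0<y_{ij}<1$.

Apply Lemma \ref{lem:lam} to $(\theta_{ij})$. The first family consists of the rows $\{(i,j):1\le j\le d\}$. The second consists of the sets $\{(i,j):i\in\mathcal C_j,\ \delta_{ij}>x\}$, one for each $j$ and each $x\ge0$. Put $n_{ij}=a_{ij}+\chi_{ij}$. The row sums of $\theta$ are integers, so $\sum_jn_{ij}=m_i$.

\medskip\emph{Reduction to $\mathcal C_j$.} Fix $j$ and drop it from the notation. A present signal $i\notin\mathcal C$ has $a_i\ge1$, so $n_i\in[a_i,2a_i]$ and $\E n_i=y_i$. By Lemma \ref{lem:kant},
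\[
\E\frac1{g_i(n_i)}=\eta+s_i\,\E\frac1{n_i}\le\frac98\cdot\frac1{\tilde g_i(y_i)}.
\]
Apply Lemma \ref{lem:comb} to these terms, the constant $1$, and the sum over $\mathcal C$. It then suffices to prove
\begin{equation}\label{core}
\mu\,\E\frac1W\le\frac98,\qquad\text{where}\quad W=\sum_{i\in\mathcal C}g_i(n_i),\quad\mu=\sum_{i\in\mathcal C}\tilde g_i(y_i).
\end{equation}
This claim is unchanged when $\eta$ and all $s_i$ are multiplied by a common constant. We may thus assume that the largest $w_i$ among the present signals is $1$. Then $\delta_i\le1$ for all $i\in\mathcal C$.

\medskip\emph{The range of $W$.} For $x\ge0$ define
\[
\Theta(x)=\sum_{i\in\mathcal C:\ \delta_i>x}\theta_i,\qquad\Xi(x)=\sum_{i\in\mathcal C:\ \delta_i>x}\chi_i .
\]
By construction, $\lfloor\Theta(x)\rfloor\le\Xi(x)\le\lceil\Theta(x)\rceil$. Therefore $W=A+V$, where
\[
A=\sum_{i\in\mathcal C}g_i(a_i)+\int_0^1\lfloor\Theta(x)\rfloor\,dx,\qquad
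V=\int_0^1\big(\Xi(x)-\lfloor\Theta(x)\rfloor\big)\,dx\in[0,1].
\]
The constant $A$ is at least $1$. If there is an anchor, its term $g_i(a_i)$ is at least $1$. If there is none, admissibility gives $\Theta(x)\ge1$ for all $x<1$.

Put $\beta=A-1$, $\epsilon=\mu-\E W$ and $\Gamma=\E[V(1-V)/W]\ge0$. Since $(W-A)(A+1-W)=V(1-V)$,
\begin{equation}\label{ident}
\mu+A(A+1)\,\E\frac1W=2A+1+\epsilon-\Gamma .
\end{equation}

\medskip\emph{The loss from saturation.} We claim that
\begin{equation}\label{claim}
\epsilon-\Gamma\le\frac{\beta}{4(1+\beta)} .
\end{equation}
A signal with $y_i<1$ has $\E g_i(n_i)=w_iy_i=\tilde g_i(y_i)$, so only the anchor contributes to $\epsilon$. If there is no anchor, \eqref{claim} is immediate. Otherwise write $s,a,y,\theta,\delta,\chi$ for the quantities belonging to the anchor. We have $\eta+s=1$ and $a\ge1$, and direct calculation gives
\[
\delta=\frac{s}{(\eta a+s)(\eta a+\eta+s)}\le\frac{1-\eta}{1+\eta},\qquad
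\epsilon=\frac{\theta(1-\theta)\,\delta\,\eta}{\eta y+s}.
\]
The first relation implies $\eta\le(1-\delta)/(1+\delta)$. As $\eta y+s\ge1$, we obtain
\begin{equation}\label{eps}
\epsilon\le\theta(1-\theta)\,\delta\,\frac{1-\delta}{1+\delta}.
\end{equation}
If $\beta\ge\delta$, then $\epsilon\le\delta/(4(1+\delta))$, which proves \eqref{claim}.

Suppose that $\beta<\delta$. Then $\Theta(x)<1$ for every $x\in(\beta,1]$. Indeed, $\Theta$ is nonincreasing, so $\Theta(x)\ge1$ would give $A\ge1+x$. Hence $\lfloor\Theta(x)\rfloor=0$ and $\Xi(x)\le1$ for these $x$.

Consider the event $\chi=1$, which has probability $\theta$. On this event the anchor is the only signal counted by $\Xi(x)$ for $x\in(\beta,\delta)$. Thus $\Xi=1$ on $(\beta,\delta)$ and $\Xi=0$ on $[\delta,1]$. It follows that $\delta-\beta\le V\le\delta$, and so
\[
\frac{V(1-V)}{W}=\frac{V}{1+\beta+V}\,(1-V)\ge\frac{\delta-\beta}{1+\delta}\,(1-\delta).
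\]
Consequently $\Gamma\ge\theta(\delta-\beta)\frac{1-\delta}{1+\delta}$. Combining this with \eqref{eps} gives
\[
\epsilon-\Gamma\le\theta(1-\theta)\,\beta\,\frac{1-\delta}{1+\delta}\le\frac\beta{4(1+\beta)},
\]
which is \eqref{claim}.

\medskip\emph{Conclusion.} Let $\omega_0=(A-1)/(4A)$, the right side of \eqref{claim}. By \eqref{ident} and the arithmetic--geometric mean inequality,
\[
4A(A+1)\,\mu\,\E\frac1W\le(2A+1+\omega_0)^2 .
\]
For $A\ge1$,
\[
2(2A+1)\omega_0+\omega_0^2=(A-1)\Big(1+\frac1{2A}+\frac{A-1}{16A^2}\Big)\le\frac{(A-1)(A+2)}2 .
\]
Hence $(2A+1+\omega_0)^2\le(2A+1)^2+\frac12(A-1)(A+2)=\frac92A(A+1)$. This proves \eqref{core}, and with it the theorem.
\end{proof}

\end{document}
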